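# Continuous-Time Convex Resource Allocation over Unbalanced Digraphs Without Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies algorithms for allocating $d$ resources among $n$ agents whose only state is the $nd$-dimensional allocation. Such algorithms do not need a balanced network, provided each agent knows its out-degree and sends two messages, a price and a flow. First, for smooth strongly convex costs without local constraints, a time-invariant algorithm with one sufficiently small parameter converges from every feasible point on any fixed strongly connected digraph. The costs may couple the resources. Second, a time-varying algorithm with no tuning parameter handles solvable problems with nonsmooth, merely convex, Lipschitz costs and constraints under Slater's condition. From any initial point, it satisfies the local constraints after a finite time and converges to the optimal solution of least norm. It uses a common clock, a growing gain and locally averaged subgradients. It also works on uniformly jointly connected switching networks with a dwell time, if every active link lies on a directed cycle. Third, no single continuous time-invariant rule of the same two-message form, driven by gradients alone, handles all smooth convex costs on all strongly connected digraphs.**

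***Index Terms*—Continuous-time algorithm, resource allocation, unbalanced digraph, state dimension, nonsmooth optimization.**

## I. INTRODUCTION

In distributed resource allocation, agents divide a fixed stock of resources so as to minimize the sum of their private costs. The simplest algorithms apply a graph Laplacian to the marginal costs, or prices, and store nothing except the allocation [2]. Fu, Xue, Jia and Qin [1] combined this scheme with a growing penalty. With $nd$ states and no projection, their algorithm solves nonsmooth, merely convex, constrained problems on a fixed undirected graph, starting from an allocation with the correct total. Related dynamics are available for one resource on weight-balanced digraphs [3], and recent work such as [4] still assumes balance.

The reason is that a Laplacian needs zero column sums to conserve the resources and zero row sums to be at rest when prices agree. On unbalanced digraphs, existing methods therefore add dynamic variables. Examples are push-sum weights [5], surplus variables [6]–[8], tracking variables [9] and eigenvector estimators [10]. The algorithm of [9], for instance, assumes strongly convex costs and updates three vectors per agent. Online weight balancing [11] lowers the overhead of an unbalanced graph to one scalar per agent, but does not remove it. For the related problem of consensus optimization, additional states are provably necessary within a broad class of linear algorithms [12].

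This leaves the question of whether the state dimension $nd$, which is the main advantage of [1], can be kept without balance. To our knowledge, no published resource allocation algorithm does so. Coupling between resources is a serious obstacle: a rule that works for one resource can diverge when applied to two at once (Example 2). The contributions are as follows.

- We introduce a *price-index law*, in which each agent ships resources along the gradient of a convex function of its price. When the values of this index agree, such shipments cannot increase the total cost, whatever the link weights. This gives a time-invariant algorithm with $nd$ states for smooth strongly convex costs on any fixed strongly connected digraph (Theorem 4.1). It has one parameter, which must be small enough for the graph and the curvature bounds.
- With a time-varying index, the law solves the whole problem class of [1] with $nd$ states and no tuning parameter (Theorem 4.2). The initial point is arbitrary. The network may be unbalanced, switching and disconnected at every instant, subject to Assumption 2.1.
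- Time variation cannot simply be dropped from the second result. No single continuous time-invariant rule of the same two-message form, driven by gradients alone, works for all smooth convex costs and all strongly connected digraphs (Theorem 4.3).

These results concern what is possible without auxiliary variables, and no speed advantage is claimed. The second algorithm needs a common clock and averaged subgradients, which are a stronger local oracle than that of [1].

Several tools are borrowed. A nondecreasing minimum is used as a measure of progress in the nonnegative-surplus methods [7], [8]. We also use smoothing by local averages [13], Tikhonov selection [14] and a standard estimate for cyclic block minimization [15].

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $s_+=\max\{s,0\}$. The vectors $e_1,\dots,e_d$ form the standard basis of $\mathbb R^d$, $\mathbf 1\in\mathbb R^n$ is the all-ones vector, and $\otimes$ is the Kronecker product. Unnumbered positive constants $C,c$ may change from line to line.

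## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Convex Analysis

*Lemma 2.1:* ([16, Sec. 2.1]) If $F$ is convex with $M$-Lipschitz gradient, then
$$F(u)\ge F(v)+\langle\nabla F(v),u-v\rangle+\tfrac1{2M}\|\nabla F(u)-\nabla F(v)\|^2 .$$
If $F$ is also $m$-strongly convex with minimizer $\tilde x$, and $E=\sqrt{F-F(\tilde x)}$, then
$$\tfrac m2\|x-\tilde x\|^2\le E(x)^2\le\tfrac M2\|x-\tilde x\|^2,\qquad 2mE^2\le\|\nabla F\|^2\le 2ME^2 .$$

In particular, $\|x-\tilde x\|\le\|\nabla F(x)\|/m$, and $E$ is $\sqrt{M/2}$-Lipschitz. These facts also hold on an affine subspace, with the tangential gradient in place of $\nabla F$.

### B. Graph Theory

Let $\mathcal G$ be a weighted digraph on $\{1,\dots,n\}$, $n\ge2$, without loops. The weight $a_{ij}$ is positive if there is a link $j\to i$, and zero otherwise. The out-degree of agent $i$ is $o_i=\sum_k a_{ki}$. Put $L=\mathrm{diag}(o_i)-(a_{ij})$. Then $\mathbf 1^{\mathrm T}L=0$, whereas $L\mathbf 1=0$ only if $\mathcal G$ is weight-balanced.

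*Lemma 2.2:* If $\mathcal G$ is strongly connected, there is $\Gamma>0$ such that every nonnegative $u\in\mathbb R^n$ satisfies
$$\|u\|_1\le\Gamma\big(\min_i u_i+\|Lu\|_1\big).$$

*Proof:* By the Perron–Frobenius theorem, $\ker L$ is spanned by a positive vector $\pi$ with $\mathbf 1^{\mathrm T}\pi=1$. Hence $L$ is injective on $\mathbf 1^\perp$, which contains $u-\|u\|_1\pi$. It follows that $u_i\ge\pi_i\|u\|_1-C\|Lu\|_1$ for every $i$. ∎

### C. Problem Formulation

Consider the problem
$$\text{minimize } f(x)=\sum_{i=1}^n f^i(x_i)\quad\text{subject to}\quad\sum_{i=1}^n x_i=b,\quad g_i(x_i)\le0\ \ (1\le i\le n),\tag{1}$$
where $f^i,g_i:\mathbb R^d\to\mathbb R$ are convex. Several local constraints are represented by their maximum, and the absence of constraints by $g_i\equiv-1$. Let $S_1=\{x:\sum_i x_i=b\}$. Write $f^*$ for the optimal value and $x^*$ for the optimal solution of least norm.

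Agent $i$ knows $f^i$, $g_i$, its current incoming weights and its current out-degree. It also knows a share $b_i$ of the total $b=\sum_i b_i$. Each result below specifies which of the following assumptions it uses.

*Assumption 2.1:* There are times $0=t_0<t_1<\cdots$, constants $\tau,\bar\tau>0$ with $\tau\le t_{q+1}-t_q\le\bar\tau$, and an integer $B$ such that:

(i) the digraph is constant on each $[t_q,t_{q+1})$ and belongs to a finite family;

(ii) in each of these digraphs, every link lies on a directed cycle;

(iii) the union of any $B$ consecutive digraphs is strongly connected.

By (ii), each digraph is a disjoint union of strongly connected components, which need not be balanced. Every fixed strongly connected digraph satisfies the assumption. The agents need not know $n$, $\tau$, $\bar\tau$ or $B$.

*Assumption 2.2:* There are no local constraints, and each $f^i$ is $m$-strongly convex with $M$-Lipschitz gradient.

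*Assumption 2.3:* The functions $f^i,g_i$ are Lipschitz, problem (1) has an optimal solution, and some $\hat x\in S_1$ satisfies $g_i(\hat x_i)<0$ for all $i$.

*Remark 2.1:* Assumption 2.3 covers the problems of [1], where Slater's condition holds and each set $\{g_i\le0\}$ is bounded. Agent $i$ chooses a closed ball containing this set in its interior. It replaces $f^i$ and $g_i$ by the suprema of their supporting affine functions at points of the ball. The new functions are convex and Lipschitz, and they agree with the old ones on the ball. The new $g_i$ is positive on the boundary of the ball, so by convexity the constraint set is unchanged.

## III. ALGORITHMS WITHOUT AUXILIARY VARIABLES

Each agent broadcasts a price $v_i\in\mathbb R^d$. From its own price and those it hears, it computes a flow $\phi_i\in\mathbb R^d$, which it also broadcasts. The allocation evolves by
$$\dot x_i=\sum_j a_{ij}\phi_j-o_i\phi_i .\tag{2}$$
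Neither message is stored, and there is no algebraic loop. The algorithm of [1] is the case $\phi_i=v_i$, where $v_i$ is a subgradient of the penalized cost.

Let $\Psi:\mathbb R^d\to\mathbb R$ be a differentiable convex function, called the *price index*, and let $\gamma>0$ be a gain. The price-index law is
$$\begin{aligned}p_i&=\Psi(v_i),\qquad\theta_i=\nabla\Psi(v_i),\\ w_i&=\sum_j a_{ij}\big[(p_i-p_j)_++\|\theta_i-\theta_j\|^2\big],\qquad\phi_i=\gamma w_i\theta_i .\end{aligned}\tag{3}$$
The first term of $w_i$ equalizes the index. The second keeps resources moving when the index values agree but the prices do not. The direction $\theta_i$ is chosen because of the following inequality, which needs no balance.

*Lemma 3.1:* If $v_i=\nabla f^i(x_i)$, $\gamma=1$ and $\nabla\Psi$ is $\eta$-Lipschitz, then along (2)–(3),
$$\frac{\mathrm d}{\mathrm dt}f(x)\le\sum_{i,j}a_{ij}w_j\Big(p_i-p_j-\frac1{2\eta}\|\theta_i-\theta_j\|^2\Big).\tag{4}$$

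*Proof:* Since $o_j=\sum_i a_{ij}$, the derivative equals $\sum_{i,j}a_{ij}w_j\langle\theta_j,v_i-v_j\rangle$. Apply Lemma 2.1 to $\Psi$. ∎

**Algorithm I (time-invariant).** For a parameter $\eta>0$, run (2)–(3) with
$$v_i=\nabla f^i(x_i),\qquad\Psi(v)=\langle e_1,v\rangle+\eta\sqrt{1+\|v\|^2},\qquad\gamma=1 .$$

For nonsmooth problems and $0<\epsilon\le1$, define
$$h_i^\epsilon=f^i+\epsilon^{-1}(g_i+\epsilon^2)_+,\qquad F_i^\epsilon(z)=2^{-d}\int_{[-1,1]^d}h_i^\epsilon(z+\epsilon^3\xi)\,\mathrm d\xi+\frac\epsilon2\|z\|^2 ,$$
and let $F^\epsilon(x)=\sum_iF_i^\epsilon(x_i)$. The partial derivatives are
$$\partial_\ell F_i^\epsilon(z)=\operatorname{avg}\frac{h_i^\epsilon(z+\epsilon^3(\xi+e_\ell))-h_i^\epsilon(z+\epsilon^3(\xi-e_\ell))}{2\epsilon^3}+\epsilon z_\ell ,\tag{5}$$
where the average is over $\xi\in[-1,1]^d$ with $\xi_\ell=0$. For $d=1$, this requires just two values of $h_i^\epsilon$. Under Assumption 2.3, $h_i^\epsilon$ is $C\epsilon^{-1}$-Lipschitz. Hence $F^\epsilon$ is $\epsilon$-strongly convex and has a $C\epsilon^{-4}$-Lipschitz gradient.

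**Algorithm II (time-varying).** Stage $k=1,2,\dots$ uses $\epsilon_k=(\ln(k+2))^{-1/6}$ and has two parts.

1. For one time unit, run $\dot x_i=(b_i-x_i)/k$.
2. Perform $k$ sweeps. Each sweep consists of $d$ slots of duration $k$. In slot $\ell$, run (2)–(3) with $v_i=\nabla F_i^{\epsilon_k}(x_i)$, $\Psi(v)=\langle e_\ell,v\rangle$ and $\gamma=k$.

The schedule depends only on $t$ and $d$. In each slot, both messages reduce to scalars.

*Theorem 3.1:* Let Assumption 2.1 hold. Algorithm I under Assumption 2.2, and Algorithm II under Assumption 2.3, have a unique solution on $[0,\infty)$ from every initial point. Both leave $S_1$ invariant. For Algorithm II, the residual $r=\sum_ix_i-b$ satisfies $\|r\|\le\|r(0)\|/k$ after part 1 of stage $k$.

*Proof:* The vector fields are piecewise constant in $t$, locally Lipschitz in $x$, and of at most linear growth because $\nabla\Psi$ is bounded. This gives existence and uniqueness. Equation (2) preserves $r$, since $\mathbf 1^{\mathrm T}L=0$. Part 1 of stage $k$ gives $\dot r=-r/k$, and $\exp(-\sum_{j\le k}1/j)\le1/k$. ∎

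## IV. CONVERGENCE ANALYSIS

### A. Equalizing the Index

Both convergence proofs use the auxiliary system on $\mathbb R^n$
$$\dot y=-\gamma Lw,\qquad w_i=\sum_ja_{ij}(p_i-p_j)_+,\qquad p_i=P_i(y_i).\tag{6}$$
Here each $P_i:\mathbb R\to\mathbb R$ has all its difference quotients in $[m,M]$, with $m>0$. Put $\kappa=M/m$.

There is a unique $y^*$ with $\mathbf 1^{\mathrm T}y^*=\mathbf 1^{\mathrm T}y$ at which all the $P_i(y_i^*)$ take a common value $\lambda$. It satisfies $\min_ip_i\le\lambda\le\max_ip_i$. Put $s=\lambda-\min_ip_i$. The entries of $y-y^*$ sum to zero and are at least $-s/m$, so
$$s/M\le\|y-y^*\|_1\le2ns/m .\tag{7}$$

*Lemma 4.1:* Along (6), $\min_ip_i$ is nondecreasing on any digraph. On a fixed strongly connected digraph,
$$s(t)\le2\exp\big(-\gamma me^{-C\kappa}t\big)\,s(0),$$
where $C$ depends only on the digraph.

*Proof:* At almost every time, $\dot p_i$ equals $\dot y_i$ times a number in $[m,M]$. An agent with the smallest $p_i$ has $w_i=0$, and hence $\dot y_i\ge0$. This proves the first claim.

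For the second claim, rescale time so that $\gamma=1$, and assume $s_0=s(0)>0$. Let $\underline a$ be the smallest positive weight, and let $\Delta$ bound all weighted in-degrees and out-degrees. Put $A=10n^2\Gamma/\underline a$ and $T=A/m$.

Suppose that $s(T)>s_0/2$. At each time in $[0,T]$, take a directed path from an agent minimizing $p_i$ to one maximizing it. Some link $j\to i$ of the path has $p_i-p_j\ge s_0/(2n)$. Therefore $u=\int_0^Tw\,\mathrm dt$ satisfies $\|u\|_1\ge5n\Gamma s_0/m$. By (7),
$$\|Lu\|_1=\|y(T)-y(0)\|_1\le4ns_0/m .$$
Lemma 2.2 gives $u_i\ge ns_0/m$ for every $i$. Thus every agent has $w_i\ge ns_0/A$ at some time in $[0,T]$.

Let $z_i=p_i-\min_jp_j(0)\ge0$. Then $w_i\le\Delta z_i$ and $\dot z_i\ge-M\Delta^2z_i$. Consequently,
$$z_i(T)\ge\frac n{A\Delta}e^{-A\Delta^2\kappa}s_0\quad\text{for all }i .$$
Whether or not $s(T)>s_0/2$, we obtain $s(T)\le(1-\beta)s_0$, where $\beta=\min\{\frac12,\frac n{A\Delta}e^{-A\Delta^2\kappa}\}$. Iteration gives $s(t)\le2e^{-\beta mt/A}s_0$. Since $\kappa\ge1$, we have $\beta/A\ge e^{-C\kappa}$. ∎

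*Lemma 4.2:* Under Assumption 2.1, there are constants $C$ and $T_*$, depending only on the network, such that $\gamma m\ge e^{C\kappa}$ implies
$$s(t+T_*)\le\big(1-(2n\kappa)^{-n}\big)s(t)\quad\text{for all }t .$$

*Proof:* Start at a switching time $t_q$. Put $\underline p=\min_ip_i(t_q)$ and $z_i=p_i-\underline p$. These quantities remain nonnegative.

Consider a component $K$ of the digraph on this or a later switching interval, and let $\lambda_K$ be its own equalized value. At the start of the interval,
$$\frac1M\max_Kz_i\le\sum_{i\in K}\big(y_i-P_i^{-1}(\underline p)\big)\le\frac nm(\lambda_K-\underline p).$$
For a suitable $C$, Lemma 4.1 shows that $\lambda_K-\min_Kp_i$ is at least halved during the interval. Hence
$$\min_Kz_i(\text{end})\ge\tfrac12(\lambda_K-\underline p)\ge\frac1{2n\kappa}\max_Kz_i(\text{start}).\tag{8}$$

We maintain a set $U$ and a level $\zeta$ such that $z_i\ge\zeta$ on $U$ at successive switching times. Initially, $U$ consists of an agent maximizing $p_i$, and $\zeta=s(t_q)$. If no component meets both $U$ and its complement, then $U$ and $\zeta$ can be kept, because the minimum within each component does not decrease. Otherwise, (8) allows us to replace $U$ by the union of the components meeting it, and $\zeta$ by $\zeta/(2n\kappa)$.

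Until $U$ contains all agents, it grows at least once in every $B$ intervals. After at most $nB$ intervals, we therefore have $\min_iz_i\ge(2n\kappa)^{-n}s(t_q)$. Since $s$ is nonincreasing, $T_*=(nB+1)\bar\tau$ works for every starting time. ∎

### B. The Time-Invariant Algorithm

*Theorem 4.1:* Let $\mathcal G$ be fixed and strongly connected, and let Assumption 2.2 hold. There is $\eta_0>0$, depending only on $\mathcal G$, $m$ and $M$, such that for every $\eta\in(0,\eta_0]$ and every $x(0)\in S_1$, the solution of Algorithm I converges to $x^*$. Moreover, $f(x(t))-f^*=O(1/t)$.

*Proof:* Assume $\eta\le m/(2M)$. Write $\theta_i=e_1+\eta\sigma(v_i)$, where $\sigma(v)=v/\sqrt{1+\|v\|^2}$. We have $\|\sigma\|<1$, and the Jacobian of $\sigma$ is symmetric with eigenvalues in $[(1+\|v\|^2)^{-3/2},1]$. Define
$$R=\max_ip_i-\min_ip_i,\qquad Q_{ij}=\|\theta_i-\theta_j\|^2,\qquad Q=\sum_{i,j}a_{ij}Q_{ij},\qquad N=R+Q .$$
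In Steps 1–4, the constants $C,C_0,\dots,C_3$ depend only on $\mathcal G,m,M$. As functions of $x$, the $p_i$ are $C$-Lipschitz and the $Q_{ij}$ are $C\eta^2$-Lipschitz. Also $Q\le\|w\|_1\le CN$ and $\|\dot x\|\le CN$. Hence $|\dot N|\le C_0N$ almost everywhere.

*Step 1: The index stays nearly equalized.* Put $\hat w_i=\sum_ja_{ij}(p_i-p_j)_+$ and $X(x)=-(L\hat w)\otimes e_1$. The field $X$ is globally $C$-Lipschitz, and
$$\|\dot x-X(x)\|\le C(\eta R+Q).\tag{9}$$
The flow of $X$ preserves each slice $\Sigma(x)=\{x+y\otimes e_1:\mathbf 1^{\mathrm T}y=0\}$. On a slice it has the form (6), with $P_i(y_i)=\Psi(\nabla f^i(x_i+y_ie_1))$. These functions have difference quotients in $[m/2,2M]$. Thus the slice contains a unique point $\bar x$ with $R(\bar x)=0$, and (7) gives
$$C^{-1}R(x)\le\|x-\bar x\|\le CR(x).\tag{10}$$
By Lemma 4.1, there is $T_0=T_0(\mathcal G,m,M)$ such that the flow of $X$ at least halves $R$ in time $T_0$.

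Consider a window of length $T=qT_0$, where the integer $q$ will be chosen in Step 4. Shift the window to $[0,T]$, and denote initial values by $R_0,Q_0,N_0$. Require $(1+T)e^{C_0T}\le\eta^{-1/2}$. Then both $\sup N$ and $\int N\,\mathrm dt$ over the window are at most $\eta^{-1/2}N_0$, so
$$|Q_{ij}(t)-Q_{ij}(0)|\le C\eta^{3/2}N_0 .\tag{11}$$
The right side of (9) is therefore at most $C\nu$, where $\nu=Q_0+\sqrt\eta N_0$.

Compare $x(t)$ with the flow of $X$ on each subinterval of length $T_0$. Gronwall's inequality gives $R(t+T_0)\le R(t)/2+C\nu$, and $R\le CR(t)+C\nu$ in between. Hence
$$R(T)\le2^{-q}R_0+C_1(Q_0+\sqrt\eta N_0),\qquad\sup_{[0,T]}N\le CN_0 .\tag{12}$$

*Step 2: Every agent ships.* Let $u=\int_0^Tw\,\mathrm dt$ and $x'=x(0)-(Lu)\otimes e_1$. Then $x'\in\Sigma(x(0))$, and
$$\|x(T)-x'\|\le C\eta\int_0^TN\,\mathrm dt\le CN_0 .$$
By (12), $R(x')\le CN_0$. Applying (10) to the two points $x(0)$ and $x'$ of the same slice gives $\|Lu\|_1\le CN_0$. By (11), $\|u\|_1\ge\int_0^TQ\,\mathrm dt\ge TQ_0-CN_0$. Lemma 2.2 now yields
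$$\min_ju_j\ge TQ_0/\Gamma-C_2N_0 .\tag{13}$$

*Step 3: Change of the cost.* Integrating (4) and using (11) and (12), we obtain
$$f(x(T))-f(x(0))\le C_3TN_0^2-\frac{Q_0}{2\eta}\min_ju_j .\tag{14}$$

*Step 4: A sampled Lyapunov function.* Set $K=\max\{1,8C_1\}$. Choose $q\ge3$ so that $T/\Gamma\ge C_2(K+1)+1$. Put
$$\Lambda=6(C_3T+1),\qquad V=f-f^*+\Lambda R^2 .$$
The numbers $K,T,\Lambda$ do not depend on $\eta$. We claim that, for all sufficiently small $\eta$,
$$V(x(T))-V(x(0))\le-N_0^2 .\tag{15}$$

Suppose first that $R_0>KQ_0$. Then $N_0\le2R_0$, and (12) gives $R(T)\le(\frac14+2C_1\sqrt\eta)R_0\le R_0/2$ for small $\eta$. Since $u\ge0$, (14) bounds the left side of (15) by $(C_3T-\frac3{16}\Lambda)N_0^2\le-N_0^2$.

Suppose next that $R_0\le KQ_0$. Then $N_0\le(K+1)Q_0$, and (13) gives $\min_ju_j\ge Q_0$. The left side of (15) is at most
$$\Big(C_3T+C\Lambda-\frac1{2\eta(K+1)^2}\Big)N_0^2 ,$$
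which is at most $-N_0^2$ for small $\eta$. All the restrictions on $\eta$ depend only on $\mathcal G,m,M$, and they define $\eta_0$.

*Step 5: Convergence.* By (15), $V_k=V(x(kT))\ge0$ is nonincreasing. Hence the points $x(kT)$ and their prices are bounded. Constants may now also depend on $\eta$, the costs and $x(0)$.

Let $D=\max_{i,j}\|v_i-v_j\|$. The map $\sigma$ is strongly monotone on bounded sets and $\mathcal G$ is connected, so $Q\ge cD^2$ at the sampling times. The tangential gradient of $f$ on $S_1$ has blocks $v_i-\frac1n\sum_jv_j$, so Lemma 2.1 gives $f-f^*\le CD^2$. Also $R\le2D$. Thus $V\le CN$ at the sampling times, and (15) implies
$$V_{k+1}\le V_k-cV_k^2 .$$
It follows that $V_k=O(1/k)$. For $t\in[kT,(k+1)T]$, inequalities (4), (12) and (15) give
$$f(x(t))-f(x(kT))\le CN(kT)^2\le CV_k .$$
This proves the rate, and strong convexity gives $x(t)\to x^*$. ∎

*Remark 4.1:* With unit weights there are finitely many digraphs of each size. In that case $\eta$ can be chosen from $m$, $M$ and an upper bound on $n$, without knowing the topology.

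### C. Nonsmooth Problems on Switching Networks

Let $x^\epsilon$ be the minimizer of $F^\epsilon$ on $S_1$.

*Lemma 4.3:* Under Assumption 2.3, $x^\epsilon\to x^*$ as $\epsilon\to0$. For all sufficiently small $\epsilon\le\epsilon'$,
$$g_i(x_i^\epsilon)\le-\epsilon^2/2\quad(1\le i\le n),\qquad\|x^\epsilon-x^{\epsilon'}\|\le C\epsilon^{-6}(\epsilon'-\epsilon).$$

*Proof:* Put $J^\epsilon(x)=\sum_i(g_i(x_i)+\epsilon^2)_+$. Averaging changes each $h_i^\epsilon$ by at most $C\epsilon^2$. Hence $F^\epsilon$ differs from $f+\frac\epsilon2\|\cdot\|^2+\epsilon^{-1}J^\epsilon$ by at most $C\epsilon^2$.

Choose $\alpha>0$ with $g_i(\hat x_i)\le-2\alpha$ for all $i$, and let $\epsilon^2\le\alpha$. For $x\in S_1$, convexity shows that
$$x'=x+\frac{J^\epsilon(x)}{J^\epsilon(x)+\alpha}(\hat x-x)\in S_1$$
satisfies $J^\epsilon(x')=0$. For $x$ in a bounded subset of $S_1$, the inequality $F^\epsilon(x^\epsilon)\le F^\epsilon(x')$ therefore gives
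$$f(x^\epsilon)+\tfrac\epsilon2\|x^\epsilon\|^2+\epsilon^{-1}J^\epsilon(x^\epsilon)\le f(x)+\tfrac\epsilon2\|x\|^2+CJ^\epsilon(x)+C\epsilon^2 .\tag{16}$$

Slater's condition provides multipliers $\mu_i\ge0$ with $f(x)+\sum_i\mu_ig_i(x_i)\ge f^*$ on $S_1$ [17, Thm. 28.2]. Thus $f+\epsilon^{-1}J^\epsilon\ge f^*$ on $S_1$ for small $\epsilon$. Take $x=x^*$ in (16), and note that $J^\epsilon(x^*)\le n\epsilon^2$. We obtain
$$\|x^\epsilon\|^2\le\|x^*\|^2+C\epsilon,\qquad f(x^\epsilon)\le f^*+C\epsilon .$$
Since $x^\epsilon$ is bounded, we may now take $x=x^\epsilon$ in (16). This gives $J^\epsilon(x^\epsilon)\le C\epsilon^3$, and hence the bound on $g_i$. Every cluster point of $x^\epsilon$ is therefore optimal and has norm at most $\|x^*\|$, so it equals $x^*$.

Finally, for bounded $z$ and $\xi$, the function $\epsilon\mapsto h_i^\epsilon(z+\epsilon^3\xi)$ has size $O(\epsilon^{-1})$ and local Lipschitz constant $O(\epsilon^{-2})$. By (5),
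$$\|\nabla F^\epsilon(x^{\epsilon'})-\nabla F^{\epsilon'}(x^{\epsilon'})\|\le C\epsilon^{-5}(\epsilon'-\epsilon).$$
Lemma 2.1, applied to $F^\epsilon$ on $S_1$, gives the last estimate. ∎

*Theorem 4.2:* Let Assumptions 2.1 and 2.3 hold. For every $x(0)\in\mathbb R^{nd}$, the solution of Algorithm II converges to $x^*$, and $g_i(x_i(t))<0$ for all $i$ and all sufficiently large $t$. In particular, if $x(0)\in S_1$, the solution is feasible for (1) from some finite time on.

*Proof:* In stage $k$, write $F=F^{\epsilon_k}$, $m=\epsilon_k$, $M=C\epsilon_k^{-4}$ and $\kappa=M/m$. Since $\kappa=O((\ln k)^{5/6})$, the gain $\gamma=k$ satisfies the hypothesis of Lemma 4.2 for large $k$.

We write $a\lesssim a'$ if $a\le C\epsilon_k^{-C}a'$ for all large $k$, with $C$ independent of the stage and the slot. Such factors are bounded by powers of $\ln k$.

*Step 1: The target moves slowly.* In part 2 of stage $k$, the state lies in the affine space $\mathcal A_k=\{x:\sum_ix_i=b+r_k\}$, where $\|r_k\|\le C/k$ by Theorem 3.1. Let $\tilde x^k$ minimize $F$ on $\mathcal A_k$.

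At the point $x^{\epsilon_k}+\mathbf 1\otimes r_k/n\in\mathcal A_k$, the tangential gradient of $F$ has norm at most $M\|r_k\|$. Also $\epsilon_{k-1}-\epsilon_k\le C/k$. Lemmas 2.1 and 4.3 give
$$\|\tilde x^k-x^{\epsilon_k}\|\lesssim1/k,\qquad\|\tilde x^k-\tilde x^{k-1}\|\lesssim1/k .\tag{17}$$

*Step 2: A slot approximates a block minimization.* The subspaces $W_\ell=\{y\otimes e_\ell:\mathbf 1^{\mathrm T}y=0\}$ are orthogonal, and they span the tangent space of $\mathcal A_k$. Let $\mathcal M_\ell(z)$ minimize $F$ on $z+W_\ell$. This map fixes $\tilde x^k$.

The map is also $(1+\kappa)$-Lipschitz. Indeed, the point $\mathcal M_\ell(z)+z'-z$ lies in $z'+W_\ell$, and the $W_\ell$-component of the gradient there has norm at most $M\|z-z'\|$. That point is therefore within $\kappa\|z-z'\|$ of $\mathcal M_\ell(z')$.

In slot $\ell$, started at $z$, the dynamics are (6) with $P_i(y_i)=\partial_\ell F_i^{\epsilon_k}(z_i+y_ie_\ell)$. The equalized point is $\mathcal M_\ell(z)$. By (7) and the monotonicity of $s$,
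$$\|x(t)-\mathcal M_\ell(z)\|\lesssim\|z-\mathcal M_\ell(z)\|\lesssim\|z-\tilde x^k\|$$
throughout the slot. At its end, Lemma 4.2 supplies the additional factor $(1-(2n\kappa)^{-n})^{\lfloor k/T_*\rfloor}$, which is at most $1/k$ for large $k$.

Composing $d$ slots, we find that a sweep from $z$ to $z^+$ satisfies
$$\sup_t\|x(t)-\tilde x^k\|\lesssim\|z-\tilde x^k\|,\qquad\|z^+-\mathcal M_d\circ\cdots\circ\mathcal M_1(z)\|\lesssim\frac{\|z-\tilde x^k\|}k .\tag{18}$$

*Step 3: A sweep contracts.* Let $E=\sqrt{F-F(\tilde x^k)}$ on $\mathcal A_k$. Put $z^0=z$ and $z^\ell=\mathcal M_\ell(z^{\ell-1})$. The increments are orthogonal, so strong convexity gives
$$E(z^0)^2-E(z^d)^2\ge\tfrac m2\|z^d-z^0\|^2 .$$
The $W_\ell$-component of $\nabla F$ vanishes at $z^\ell$, so its norm at $z^d$ is at most $M\|z^d-z^0\|$. By Lemma 2.1,
$$E(z^d)^2\le\frac{dM^2}{2m}\|z^d-z^0\|^2\le d\kappa^2\big(E(z^0)^2-E(z^d)^2\big).$$
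Hence $E(z^d)\le(1-\frac1{4d\kappa^2})E(z)$. By (18) and Lemma 2.1, $|E(z^+)-E(z^d)|\lesssim E(z)/k$. For large $k$, it follows that
$$E(z^+)\le\Big(1-\frac1{8d\kappa^2}\Big)E(z).\tag{19}$$
For large $k$, the $k$ sweeps therefore at least halve the distance to $\tilde x^k$. By (18) and (19), this distance is $\lesssim$ its initial value throughout part 2.

*Step 4: Tracking.* Let $\delta_k$ be the distance to $\tilde x^k$ at the end of stage $k$. The flow in part 1 is nonexpansive, and it moves $\tilde x^{k-1}$ by at most $C/k$ because these points are bounded. By (17),
$$\|x(t)-\tilde x^k\|\le\delta_{k-1}+k^{-1/2}$$
throughout part 1, for large $k$. Step 3 then gives $\delta_k\le\frac12(\delta_{k-1}+k^{-1/2})$, so $\delta_k=O(k^{-1/2})$.

Consequently, $\|x(t)-x^{\epsilon_k}\|\lesssim k^{-1/2}$ throughout stage $k$. This bound is $o(\epsilon_k^2)$. Lemma 4.3 and the Lipschitz continuity of $g_i$ give both convergence and eventual strict satisfaction of the local constraints. The last assertion follows from Theorem 3.1. ∎

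### D. A Limit on Time-Invariant Rules

Algorithm II is a single algorithm for all the networks and costs it covers. The next theorem shows that a time-invariant gradient rule of the form (2) cannot match this, even for smooth costs and fixed graphs.

*Theorem 4.3:* Fix $d\ge1$. Consider a time-invariant rule that determines $\phi_i$ from $v_i=\nabla f^i(x_i)$, the out-degree $o_i$, and the unordered list of pairs $(a_{ij},v_j)$ over the in-neighbors of $i$. Suppose that the rule is continuous in the prices and is the same for all agents, digraphs and costs. Then there exist:

- a fixed strongly connected digraph;
- a problem satisfying Assumption 2.3, with Lipschitz gradients and no local constraints;
- a solution of (2) in $S_1$ whose distance to the optimal set does not tend to zero.

*Proof:* Suppose otherwise. We use unit weights and $b=0$. Let $\varphi(v,a)$ be the flow of an agent with price $v$, out-degree one, and a single in-neighbor with price $a$.

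*Step 1: There is no flow at agreement.* Let $\mathcal G_0$ have the links $1\to2$, $2\to3$, $2\to4$, $3\to4$ and $4\to1$. The kernel of its matrix $L$ is spanned by $(2,1,1,2)^{\mathrm T}$.

Take $f^i(z)=\langle a,z\rangle+\sqrt{1+\|z\|^2}$. The unique optimum is $x=0$, where every price equals $a$. Solutions in $S_1$ converge to this point, so the continuous vector field vanishes there. Hence $\phi_1=2\phi_3$. Both flows equal $\varphi(a,a)$, and therefore
$$\varphi(a,a)=0\quad\text{for all }a .\tag{20}$$

*Step 2: A criterion for failure.* On a directed cycle, (2) reads $\dot x_i=\phi_{i-1}-\phi_i$, with $\phi_i=\varphi(v_i,v_{i-1})$. Suppose that some, but not all, of the vectors $v_i$ equal $\lambda$, and that
$$\langle v_i-\lambda,\phi_{i-1}-\phi_i\rangle\ge0\quad\text{for all }i .\tag{21}$$
Let $\chi$ be a convex function with $\chi'(s)=\max\{-1,\min\{s,1\}\}$, and set
$$f^i(z)=\langle\lambda,z\rangle+\chi(\langle v_i-\lambda,z\rangle).$$
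The point $x=0$ is optimal. Choose $x_i(0)$ with $\langle v_i-\lambda,x_i(0)\rangle=1$ whenever $v_i\ne\lambda$, and use an agent with $v_i=\lambda$ to make the total zero.

By (21), $x_i(t)=x_i(0)+t(\phi_{i-1}-\phi_i)$ is a solution with the constant, unequal prices $v_i$. All prices agree at an optimum and the gradients are Lipschitz, so this solution stays a positive distance from the optimal set. Thus no such configuration can exist.

Apply this to the three-cycle with prices $(a,a,v)$ and $\lambda=a$. Together with (20), it gives
$$\langle v-a,\varphi(v,a)\rangle>0\quad\text{whenever }v\ne a .\tag{22}$$

*Step 3: Construction of a configuration satisfying (21).* Let $c_0>0$ be the minimum of the left side of (22) over $\|a\|\le2$ and $1\le\|v-a\|\le2$.

If $\|a\|\le1$ and $\|\omega\|<c_0$, the field $v\mapsto\varphi(v,a)-\omega$ points strictly outward on the unit sphere about $a$. By Brouwer's theorem, the equation $\varphi(v,a)=\omega$ has a solution with $\|v-a\|\le1$.

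Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. By (20), (22) and continuity, there is $\rho\in(0,1)$ such that $\omega_e=\varphi(\rho e,0)$ satisfies
$$0<\|\omega_e\|<\frac{c_0}{2\sqrt d}\quad\text{for all }e\in\mathcal E .$$
For each $e$, put $z_1=\rho e$. As long as $\|z_q\|\le1$, choose $z_{q+1}$ with $\varphi(z_{q+1},z_q)=\omega_e$ and $\|z_{q+1}-z_q\|\le1$.

The admissible pairs $(z_{q+1},z_q)$ form a compact set, which misses the diagonal by (20). By (22), $\langle z_{q+1}-z_q,\omega_e\rangle$ is therefore bounded below by a positive constant. Hence the construction stops at a point $z_{\mathrm{end}}$ with $1<\|z_{\mathrm{end}}\|\le2$.

By the definition of $c_0$, we have $\|\varphi(0,z_{\mathrm{end}})\|\ge c_0/2$. We can thus choose $e'\in\mathcal E$ with
$$\langle e',\varphi(0,z_{\mathrm{end}})\rangle\ge\frac{c_0}{2\sqrt d}.$$
The map $e\mapsto e'$ acts on a finite set, so it has a periodic orbit. Concatenate the price sequences $(0,z_1,\dots,z_{\mathrm{end}})$ along this orbit to form a directed cycle.

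We check (21) with $\lambda=0$. It is trivial at the agents with price zero. At $z_q$ with $q\ge2$, the incoming and outgoing flows are equal. At the first nonzero price $\rho e'$ of a block, the left side is
$$\rho\langle e',\varphi(0,z_{\mathrm{end}})-\omega_{e'}\rangle>0,$$
where $z_{\mathrm{end}}$ belongs to the preceding block. This contradicts Step 2. ∎

*Remark 4.2:* Theorem 4.3 does not cover rules that also use the allocations, use further rounds of messages, or are tuned to the network.

## V. EXAMPLES

Two exactly solvable examples show why simpler rules are not sufficient.

*Example 1:* On the digraph $\mathcal G_0$ above, let $d=1$, $f^i(z)=z^2/2$ and $b=6$. The Laplacian rule $\phi_i=v_i$ gives $\dot x=-Lx$. Every solution in $S_1$ converges to $(2,1,1,2)$, whereas the optimum is $(\frac32,\frac32,\frac32,\frac32)$.

*Example 2:* One might apply (6) to all resources simultaneously. On the directed cycle $1\to2\to3\to4\to1$, this means $\phi_i=(v_i-v_{i-1})_+$ componentwise. Let $d=2$, $b=0$ and $f^i(z)=\frac12z^{\mathrm T}H_iz$, with the positive definite matrices
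$$H_1=\begin{bmatrix}26&-5\\-5&1\end{bmatrix},\quad H_2=\begin{bmatrix}\frac12&0\\0&1\end{bmatrix},\quad H_3=\begin{bmatrix}1&-5\\-5&26\end{bmatrix},\quad H_4=\begin{bmatrix}1&0\\0&\frac12\end{bmatrix}.$$

TABLE I. A DIVERGENT INITIAL STATE FOR THE COMPONENTWISE RULE

| $i$ | $x_i$ | $v_i$ | $\phi_i$ | $\dot x_i$ |
|---|---|---|---|---|
| 1 | $(0,1)$ | $(-5,1)$ | $(0,2)$ | $(0,2)$ |
| 2 | $(-2,1)$ | $(-1,1)$ | $(4,0)$ | $(-4,2)$ |
| 3 | $(1,0)$ | $(1,-5)$ | $(2,0)$ | $(2,0)$ |
| 4 | $(1,-2)$ | $(1,-1)$ | $(0,4)$ | $(2,-4)$ |

At the feasible point in Table I, $\dot x=2x$. The vector field is positively homogeneous, so the solution $x(t)=e^{2t}x(0)$ diverges.

In both examples, Algorithm I with small $\eta$ and Algorithm II converge to the optimum, by Theorems 4.1 and 4.2.

## VI. CONCLUSIONS

Convex resource allocation over unbalanced digraphs is possible with the allocation as the only state, when agents know their out-degrees and exchange prices and flows. For smooth strongly convex costs without local constraints on a fixed strongly connected digraph, a time-invariant price-index law with a small parameter suffices. With a common clock and local smoothing, the same law solves the nonsmooth constrained problems of [1] from any initial point, on every network satisfying Assumption 2.1. No single continuous time-invariant gradient rule of this form handles all convex costs and all strongly connected digraphs. For strongly convex costs with $d\ge2$, it remains open whether a time-invariant rule can be free of tuning, or can converge exponentially, on general digraphs.

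## REFERENCES

[1] C. Fu, L. Xue, W. Jia, and S. Qin, "A novel continuous-time algorithm for nonsmooth convex resource allocation optimization."

[2] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *Journal of Optimization Theory and Applications*, vol. 129, no. 3, 2006.

[3] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 3, 2015.

[4] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431, 2026.

[5] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2003.

[6] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, no. 11, 2012.

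[7] K. Cai and H. Ishii, "Average consensus on arbitrary strongly connected digraphs with time-varying topologies," *IEEE Transactions on Automatic Control*, vol. 59, no. 4, 2014.

[8] Y. Xu, T. Han, K. Cai, Z. Lin, G. Yan, and M. Fu, "A distributed algorithm for resource allocation over dynamic digraphs," *IEEE Transactions on Signal Processing*, vol. 65, no. 10, 2017.

[9] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[10] Y. Zhu, W. Ren, W. Yu, and G. Wen, "Distributed resource allocation over directed graphs via continuous-time algorithms," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, vol. 51, no. 2, 2021.

[11] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," in *Proc. IEEE Conference on Decision and Control*, 2015.

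[12] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709, 2018.

[13] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM Journal on Optimization*, vol. 22, no. 2, 2012.

[14] H. Attouch and R. Cominetti, "A dynamical approach to convex minimization coupling approximation with the steepest descent method," *Journal of Differential Equations*, vol. 128, no. 2, 1996.

[15] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM Journal on Optimization*, vol. 23, no. 4, 2013.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
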